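\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ha}{\mathcal H_{\mathbf\Sigma}(@)}
\newcommand{\Hq}{\mathcal H_{\mathbf\Sigma}(@,\forall)}
\newcommand{\Hp}{\mathcal H^{+}_{\mathbf\Sigma}(@,\forall)}
\newcommand{\mb}{\scriptscriptstyle\Box}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\ax}[1]{\textup{(\textit{#1})}}
\newcommand{\tr}{\mathbf{true}}
\newcommand{\fa}{\mathbf{false}}

\begin{document}

\title{A short completeness proof for many-sorted hybrid modal logic,
with a correction for pure extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
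\maketitle

\begin{abstract}
We give a short proof of the completeness theorem for the many-sorted hybrid modal logics of Leu\c stean, Moang\u a and \c Serb\u anu\c t\u a, and we correct one case of its statement. We prove strong completeness for local consequence: (a) for $\Ha$, with or without pure axioms; (b) for $\Hq$ without additional axioms; and (c) for $\Hq$ with pure axioms, after one sound rule is added. Without this rule the original claim in case (c) is false: it holds for a given set of pure axioms exactly when the rule is admissible. The model construction takes three lemmas and one induction on formulas, which also yields the validity of the pure axioms on the frame. The signature may have any cardinality.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Hybrid logic} adds names for worlds to modal logic. One reward is a general completeness theorem: if the additional axioms are \emph{pure}, that is, free of propositional variables, the resulting logic is complete for the frames that they define \cite{mod,pureax}. Leu\c stean, Moang\u a and \c Serb\u anu\c t\u a \cite{lms} introduced two many-sorted polyadic hybrid systems, $\Ha$ and $\Hq$, as a basis for operational semantics and program verification. Their main theorem asserts that both systems, and all their pure extensions, are strongly complete.

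The proof in \cite{lms} adapts the standard one. It uses agreement and substitution lemmas, generalization on nominals, several derived theorems, a Lindenbaum construction interleaved with the choice of witnesses, a quotient model, a truth lemma, and two propositions that carry pure formulas from a named model to its frame.

Our main idea is to prove the Truth Lemma \emph{for all substitutions at once}: a formula is true at a world, with its nominals and variables interpreted according to a substitution $\theta$, exactly when its $\theta$-instance belongs to that world. This is one structural induction, and it needs no agreement or substitution lemma. Every interpretation of the nominals and variables in a frame without unnamed worlds comes from some $\theta$, so the same induction shows that the frame validates the pure axioms. Two further choices shorten the rest. The witnesses are listed in advance, and those for quantifiers are variables, so the ordinary Lindenbaum lemma suffices and generalization on nominals disappears. The relations are defined as images of sets of tuples of names, so there is no well-definedness to check and no existence lemma for a canonical relation.

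We cannot prove the theorem exactly as printed in \cite{lms}, because one of its four cases is false. The situation is as follows.
\begin{itemize}
\item For $\Ha$, for its pure extensions, and for $\Hq$, we prove the theorem as stated, with the original deductive systems.
\item For pure extensions of $\Hq$ it fails. The axiom $\tr\lra\neg\fa$ of \cite{lms}, taken alone, is a counterexample.
\item After one sound rule is added to $\Hq$, the same proof covers all pure extensions. No weaker repair is possible: an extension without the rule is complete if and only if the rule is admissible in it.
\end{itemize}

A comment on method is in order. The argument remains a Henkin construction, and its individual devices have precedents, credited in Section~\ref{sec:final}. The gain comes from combining them so that the auxiliary results are no longer needed. We use no result of \cite{lms} and no completeness theorem for another logic.

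Section~\ref{sec:prel} fixes the languages and the deductive systems, and Section~\ref{sec:compl} proves soundness and completeness. Section~\ref{sec:bool} gives the counterexample and determines when the additional rule is needed. Section~\ref{sec:final} discusses related work.

\section{Preliminaries: many-sorted hybrid modal logic}\label{sec:prel}

The definitions are those of \cite{lms}. A \emph{signature} $\mathbf\Sigma=(S,\Sigma,N)$ consists of sorts, operators $\sigma:s_1\cdots s_n\to s$, and a sorted set $N$ of \emph{constant nominals}. Each sort also has countably many propositional variables $p$, and countably infinite sets of \emph{nominals} and of \emph{state variables} $x,y$. All these sets are disjoint. A \emph{name} $j,k$ is a nominal or a constant nominal; ``nominal'' alone always means a non-constant one. A \emph{state symbol} is a name or a state variable.

\begin{definition}[Formulas]
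The formulas of sort $s$ of $\Hq$ are given by
\[
\phi_s::=p\mid j\mid y\mid\neg\phi_s\mid\phi_s\vee\phi_s\mid
\sigma(\phi_{s_1},\ldots,\phi_{s_n})\mid @^s_k\phi_t\mid\forall x\,\phi_s ,
\]
where $p,j,y$ have sort $s$, $\sigma:s_1\cdots s_n\to s$, the name $k$ has sort $t$, and $x$ has any sort. The formulas of $\Ha$ are those without state variables. A formula is \emph{pure} if it has no propositional variables.
\end{definition}

The subscript of $@$ is never a variable. We omit sort annotations that can be inferred, and put $\exists x\,\phi:=\neg\forall x\neg\phi$ and $\sigma^{\mb}(\phi_1,\ldots,\phi_n):=\neg\sigma(\neg\phi_1,\ldots,\neg\phi_n)$. The formula $\phi[z/x]$ results from replacing the free occurrences of $x$ by the state symbol $z$, and $z$ is \emph{substitutable} for $x$ if no capture occurs. When all arguments but one are fixed, we write
\[
\Diamond\chi\ \text{ for }\ \sigma(\phi_1,\ldots,\chi,\ldots,\phi_n),\qquad
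\Box\chi\ \text{ for }\ \sigma^{\mb}(\psi_1,\ldots,\chi,\ldots,\psi_n).
\]
The $\forall$-pure formulas of \cite{lms} include the pure ones and have no propositional variables, so the two classes coincide.

\begin{definition}[Frames, models and satisfaction]
A \emph{frame} $\mathcal F$ has a nonempty set $W_s$ of worlds for each sort $s$, a relation $R_\sigma\subseteq W_s\times W_{s_1}\times\cdots\times W_{s_n}$ for each $\sigma:s_1\cdots s_n\to s$, and a world $w^c\in W_s$ for each $c\in N_s$. A \emph{model} $\mathcal M=(\mathcal F,V)$ adds a sorted valuation, which gives a set of worlds $V(p)$ for each $p$ and a world $V(j)$ for each nominal $j$. We put $V(c)=w^c$. An \emph{assignment} $g$ is a sorted map from state variables to worlds. Satisfaction has the usual Boolean clauses, together with:
\begin{itemize}
\item $\mathcal M,g,w\models p$ iff $w\in V(p)$;
\item $\mathcal M,g,w\models j$ iff $w=V(j)$, and $\mathcal M,g,w\models x$ iff $w=g(x)$;
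\item $\mathcal M,g,w\models\sigma(\phi_1,\ldots,\phi_n)$ iff there are $w_1,\ldots,w_n$ with $R_\sigma ww_1\ldots w_n$ and $\mathcal M,g,w_i\models\phi_i$ for all $i$;
\item $\mathcal M,g,w\models @_j\phi$ iff $\mathcal M,g,V(j)\models\phi$;
\item $\mathcal M,g,w\models\forall x\,\phi$ iff $\mathcal M,g',w\models\phi$ for every \emph{$x$-variant} $g'$ of $g$, that is, every $g'$ that agrees with $g$ outside $x$.
\end{itemize}
A model is \emph{named} if each world is the value of a name. A formula is \emph{valid} in a model if it holds at all worlds of its sort under all assignments, and valid on a frame if it is valid in all models based on that frame.
\end{definition}

For a set $\Gamma\cup\{\phi\}$ of formulas of one sort, $\Gamma\models_\Lambda\phi$ means that $\mathcal M,g,w\models\Gamma$ implies $\mathcal M,g,w\models\phi$ whenever the frame of $\mathcal M$ validates $\Lambda$.

\begin{figure}[ht]
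\small
\begin{center}\textbf{The system $\Ha$}\end{center}
\begin{itemize}
\item Axioms: the instances of propositional tautologies, and

\begin{tabular}{rl}
\ax{K} & $\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$\\
\ax{Dual} & $\sigma(\phi_1,\ldots,\phi_n)\lra\neg\sigma^{\mb}(\neg\phi_1,\ldots,\neg\phi_n)$\\
\ax{K@} & $@_j(\phi\to\psi)\to(@_j\phi\to @_j\psi)$
\end{tabular}

\begin{tabular}{rlrl}
\ax{SelfDual} & $@_j\phi\lra\neg @_j\neg\phi$ & \ax{Agree} & $@_k@_j\phi\lra @_j\phi$\\
\ax{Intro} & $j\to(\phi\lra @_j\phi)$ & \ax{Ref} & $@_jj$\\
\ax{Back} & $\Diamond @_j\phi\to @_j\phi$
\end{tabular}
\item Rules: modus ponens, and

\begin{tabular}{rl}
\ax{UG} & from $\phi$ infer $\Box\phi$\\
\ax{Gen@} & from $\phi$ infer $@_j\phi$\\
\ax{BroadcastS} & from $@^s_j\phi$ infer $@^t_j\phi$\\
\ax{Name@} & from $@_k\phi$ infer $\phi$, for a nominal $k$ not in $\phi$\\
\ax{Paste} & from $@_j\Diamond k\wedge @_k\phi\to\psi$ infer $@_j\Diamond\phi\to\psi$,\\
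 & for a nominal $k$ not in the conclusion
\end{tabular}
\end{itemize}
\begin{center}\textbf{The system $\Hq$: the above, together with}\end{center}
\begin{center}
\begin{tabular}{rl}
\ax{Q1} & $\forall x(\phi\to\psi)\to(\phi\to\forall x\,\psi)$, for $x$ not free in $\phi$\\
\ax{Q2} & $\forall x\,\phi\to\phi[z/x]$, for $z$ substitutable for $x$ in $\phi$\\
\ax{Name} & $\exists x\,x$\\
\ax{Barcan} & $\forall x\Box\phi\to\Box\forall x\,\phi$, for $x$ not free in the fixed arguments of $\Box$\\
\ax{Barcan@} & $\forall x\,@_j\phi\to @_j\forall x\,\phi$\\
\ax{Nom x} & $@_jx\wedge @_kx\to @_jk$\\
\ax{Gen} & from $\phi$ infer $\forall x\,\phi$
\end{tabular}
\end{center}
\begin{center}\textbf{The system $\Hp$: the above, together with}\end{center}
\begin{center}
\ax{Name@x}\quad from $@_kx\to\psi$ infer $\psi$, for a nominal $k$ not in $\psi$
\end{center}
\caption{The deductive systems. All well-sorted instances are included.}\label{fig:sys}
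\end{figure}

Figure~\ref{fig:sys} lists the deductive systems. The first two are those of \cite{lms}, with the corrected side conditions recorded in \cite{lean}.\footnote{For $\Ha$, \cite{lms} also lists a substitution rule. Sorted uniform substitution preserves frame validity, so by Theorem~\ref{th:comp} it adds no theorems, and we omit it.} The third is our repair; in its rule, $x$ may occur in $\psi$. Writing ``$+\Lambda$'' adds the members of $\Lambda$ as axiom schemes. As in the other schemes, their nominals may be uniformly replaced by names of the same sort.

Deduction is local: $\Gamma\vdash\phi$ means that $\vdash\gamma\to\phi$ for a finite conjunction $\gamma$ of members of $\Gamma$. A set is \emph{consistent} if $\vdash\neg\gamma$ holds for no such $\gamma$. The maximal consistent sets of a given sort are the sets that contain all theorems of that sort, are closed under modus ponens, and contain exactly one of $\phi$ and $\neg\phi$ for each $\phi$. Every consistent set extends to one, by Zorn's lemma.

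\begin{remark}[Problems]\label{rem:problems}
Two steps in the treatment of $\Hq$ in \cite{lms} are not justified.
\begin{itemize}
\item[(p1)] Generalization on nominals is proved by replacing a nominal with a variable $y$ throughout a derivation. This produces expressions $@_y\phi$, which are not formulas.
\item[(p2)] The Lindenbaum construction adds a formula $@_{j_x}x$ for each variable $x$. Its consistency proof passes from the provability of a disjunction to the provability of one disjunct.
\end{itemize}
Our proof avoids (p1). The rule \ax{Name@x} is what (p2) requires.
\end{remark}

\section{Soundness and completeness}\label{sec:compl}

We state soundness in a form that will also give the counterexample. A \emph{closed part} of a frame is a family of nonempty sets $U_s\subseteq W_s$ that contains every $w^c$, and contains $w_1,\ldots,w_n$ whenever it contains $w$ and $R_\sigma ww_1\ldots w_n$. A formula is \emph{valid on $U$} if it holds at all worlds of $U$ of its sort, under all valuations that place the nominals in $U$ and all assignments into $W$. For $U=W$ this is validity on the frame.

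\begin{proposition}[Soundness]\label{prop:sound}
The axioms of $\Hq$ are valid on every closed part $U$, and its rules preserve validity on $U$. The rule \ax{Name@x} preserves validity on a frame. Hence $\Gamma\vdash\phi$ implies $\Gamma\models_\Lambda\phi$ in each of the three systems extended by $\Lambda$.
\end{proposition}

\begin{proof}
As in first-order logic, an immediate induction shows that truth depends only on the symbols that occur free, and that a substitution of state symbols without capture has the same effect as the corresponding change of values. This gives \ax{Q1} and \ax{Q2}, and shows that the instances of a formula valid on a frame are valid on it. For \ax{Barcan}, if the fixed arguments of $\Box$ all fail at a tuple of successors, they fail there under every $x$-variant, so the remaining argument holds under every $x$-variant. The other axioms can be read off the satisfaction clauses.

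Modus ponens and \ax{Gen} are clear. The rules \ax{UG}, \ax{Gen@} and \ax{BroadcastS} use, respectively, that $U$ contains successors, contains the values of names, and is nonempty in each sort. For the remaining rules, suppose that the conclusion fails at $w\in U$. Change the value of $k$, which does not occur in it:
\begin{itemize}
\item for \ax{Name@}, to $w$;
\item for \ax{Paste}, to the world satisfying $\phi$ in a tuple that witnesses $\Diamond\phi$ at $V(j)$;
\item for \ax{Name@x}, to $g(x)$.
\end{itemize}
The premise now fails. The new value lies in $U$ in the first two cases, and also in the third if $U=W$.
\end{proof}

We turn to the model construction. Fix one of the three systems, extended by a set $\Lambda$ of pure formulas, and a consistent set $\Gamma$ of sort $s$. For $\Ha$, ignore everything that concerns variables.

Let $\kappa$ be the number of formulas, so $\kappa=\aleph_0$ for a countable signature. Add to each sort $\kappa$ new nominals and $\kappa$ new state variables. We call the new variables \emph{parameters}, and the original symbols and formulas \emph{old}. In the three lemmas below, $\vdash$ refers to the enlarged language.

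\begin{definition}[Instantiations]
An \emph{instantiation} $\theta$ is a sorted map that sends old nominals to names, old variables to parameters, and each constant nominal to itself. For an old formula $\phi$, we obtain $\phi\theta$ by applying $\theta$ to all names, including subscripts of $@$, and to all free occurrences of variables.
\end{definition}

No capture can occur, since only old variables are bound in $\phi\theta$. Fix an instantiation $\iota$ that is the identity on names, is injective on variables, and leaves $\kappa$ parameters of each sort unused.

\begin{definition}[Witness formulas]
We choose the following formulas of sort $s$, each with a distinguished symbol called its \emph{witness}.
\begin{center}
\begin{tabular}{llll}
 & formula & one for each & witness\\ \hline
(W0) & $r$ & (only one) & a nominal $r$\\
(W1) & $@_j\Diamond\phi\to @_j\Diamond k\wedge @_k\phi$ & $j,\Diamond,\phi$ & a nominal $k$\\
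(W2) & $@_j\phi[y/x]\to @_j\forall x\,\phi$ & $j,x,\phi$ & a parameter $y$\\
(W3) & $@_ky$ \ (only for $\Hp$) & parameter $y$ & a nominal $k$
\end{tabular}
\end{center}
The data in the third column range over the enlarged language. Arrange these $\kappa$ choices in order type $\kappa$. At each step take as witness a new symbol that occurs neither in $\Gamma\iota$, nor in the current data, nor in an earlier witness formula. One is available because fewer than $\kappa$ formulas have been chosen.
\end{definition}

\begin{lemma}[Extended Lindenbaum Lemma]\label{lem:lind}
Some maximal consistent set $\Theta$ contains $\Gamma\iota$ and all the witness formulas.
\end{lemma}

\begin{proof}
If $y$ does not occur in $\phi$, then substituting $x$ back for $y$ in \ax{Q2} gives
\begin{equation}\label{eq:back}
\vdash\forall y\,\phi[y/x]\to\phi .
\end{equation}
First, $\Gamma\iota$ is consistent. Suppose $\vdash\neg\gamma\iota$ for a conjunction $\gamma$ of members of $\Gamma$. Using \ax{Gen} and \eqref{eq:back} once for each free variable, we get $\vdash\neg\gamma$. Rename the finitely many new symbols of this derivation injectively to old nominals and variables that do not occur in it. The result is an old derivation of $\neg\gamma$, a contradiction.

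Next, let $\eta$ be a witness formula whose witness does not occur in $\psi$. We claim that \emph{$\vdash\eta\to\psi$ implies $\vdash\psi$}.
\begin{itemize}
\item[(W0)] By \ax{Gen@}, \ax{K@} and \ax{Ref} we get $\vdash @_r\psi$. Apply \ax{Name@}.
\item[(W1)] We have $\vdash\neg @_j\Diamond\phi\to\psi$ and $\vdash @_j\Diamond k\wedge @_k\phi\to\psi$. By \ax{Paste}, the second gives $\vdash @_j\Diamond\phi\to\psi$. So $\vdash\psi$.
\item[(W2)] We have $\vdash @_j\forall x\,\phi\to\psi$ and $\vdash\neg\psi\to @_j\phi[y/x]$. By \ax{Gen}, \ax{Q1} and \ax{Barcan@}, the second gives $\vdash\neg\psi\to @_j\forall y\,\phi[y/x]$. Also $\vdash\forall y\,\phi[y/x]\to\forall x\,\phi$, by \eqref{eq:back}, \ax{Gen} and \ax{Q1}. Hence $\vdash\neg\psi\to @_j\forall x\,\phi$ by \ax{Gen@} and \ax{K@}. So $\vdash\psi$.
\item[(W3)] This is the rule \ax{Name@x}.
\end{itemize}
Suppose that $\Gamma\iota$ together with the witness formulas had a finite inconsistent subset, and take a minimal one. It is not contained in $\Gamma\iota$. Let $\eta$ be its last witness formula, and let $\psi$ be the negated conjunction of its other members. The claim gives $\vdash\psi$, contradicting minimality. So the union is consistent and extends to a maximal consistent set.
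\end{proof}

For each name $j$ put
\[
[j]=\{\phi\mid @^s_j\phi\in\Theta\},
\]
and call these sets \emph{proper worlds}. The next lemma says that membership in them obeys the satisfaction clauses.

\begin{lemma}[Proper worlds]\label{lem:worlds}
Let $w=[j]$.
\begin{itemize}
\item[1.] $w$ is maximal consistent, and $@_k\phi\in w$ iff $\phi\in[k]$.
\item[2.] A name $k$ belongs to $w$ iff $w=[k]$. A parameter belongs to at most one proper world.
\item[3.] $\sigma(\phi_1,\ldots,\phi_n)\in w$ iff there are names $k_1,\ldots,k_n$ with $\sigma(k_1,\ldots,k_n)\in w$ and $\phi_i\in[k_i]$ for all $i$.
\item[4.] If no parameter is bound in $\phi$, then $\forall x\,\phi\in w$ iff $\phi[y/x]\in w$ for all parameters $y$ of the sort of $x$. Moreover, $w$ contains a parameter.
\end{itemize}
\end{lemma}

\begin{proof}
1. The three conditions for maximal consistency are \ax{Gen@}, \ax{K@} and \ax{SelfDual}. The equivalence is \ax{Agree}.

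2. We have $k\in[k]$ by \ax{Ref}. If $k\in w$, then \ax{Intro} and item 1 give: $\phi\in w$ iff $@_k\phi\in w$ iff $\phi\in[k]$. If a parameter lies in $[j]$ and in $[k]$, then $k\in[j]$ by \ax{Nom x}, so $[j]=[k]$.

3. Treating the arguments one at a time, it suffices to show that $\Diamond\phi\in w$ iff $\Diamond k\in w$ and $\phi\in[k]$ for some name $k$. The forward direction is (W1). For the converse, let the fixed arguments of $\Box$ be the negations of those of $\Diamond$, so that \ax{Dual} reads $\Diamond\chi\lra\neg\Box\neg\chi$. Then
\[
\begin{array}{ll}
\vdash\neg\phi\to(\neg @_k\neg\phi\to\neg k) & \text{by \ax{Intro}},\\
\vdash\Box\neg\phi\to(\Box\neg @_k\neg\phi\to\Box\neg k)\quad & \text{by \ax{UG} and \ax{K}},\\
\vdash\Diamond k\to\Diamond\phi\vee @_k\neg\phi & \text{by \ax{Dual} and \ax{Back}}.
\end{array}
\]
If $\phi\in[k]$, then $@_k\neg\phi\notin w$ by item 1. So $\Diamond k\in w$ implies $\Diamond\phi\in w$.

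4. The two directions are \ax{Q2} and (W2). By \ax{Name}, $\forall x\neg x\notin w$, so $\neg y\notin w$ for some parameter $y$.
\end{proof}

\begin{definition}[The Henkin frame]
For a name or parameter $a$, let $|a|$ be the proper world that contains $a$. If there is none, which can happen only for a parameter, put $|a|=a$ and call it a \emph{dummy world}. The frame $\mathcal F$ is given by
\[
\begin{array}{l}
W_t=\{\,|a| : a\text{ a name or parameter of sort }t\,\},\qquad w^c=[c],\\[2pt]
R_\sigma=\{\,([j],[k_1],\ldots,[k_n]) : \sigma(k_1,\ldots,k_n)\in[j]\,\}.
\end{array}
\]
Each instantiation $\theta$ defines a model $\mathcal M_\theta=(\mathcal F,V_\theta)$ and an assignment $g_\theta$ for the old language:
\[
V_\theta(p)=\{[j]:p\in[j]\},\qquad V_\theta(j)=|\theta(j)|,\qquad g_\theta(x)=|\theta(x)|.
\]
\end{definition}

By Lemma~\ref{lem:worlds}(2), a proper world $w$ equals $|a|$ iff $a\in w$. By Lemma~\ref{lem:worlds}(4), in the systems with variables every world, proper or dummy, is $|y|$ for some parameter $y$.

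\begin{lemma}[Truth Lemma]\label{lem:truth}
For every old formula $\phi$, every instantiation $\theta$ and every proper world $w$ of the sort of $\phi$,
\[
\mathcal M_\theta,g_\theta,w\models\phi\quad\text{iff}\quad\phi\theta\in w .
\]
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all $\theta$ and $w$ simultaneously. The case of $p$ holds by definition. A state symbol $a$ is true at $w$ iff $w=|\theta(a)|$, that is, iff $\theta(a)\in w$. The cases of $\neg$, $\vee$ and $@$ follow from Lemma~\ref{lem:worlds}(1), and that of $\sigma$ from Lemma~\ref{lem:worlds}(3) and the definition of $R_\sigma$. These cases only lead to proper worlds.

For $\forall x\,\phi$, write $(\forall x\,\phi)\theta=\forall x\,\psi$. For a parameter $y$ of the sort of $x$, let $\theta_y$ be $\theta$ modified to send $x$ to $y$. Then $\psi[y/x]=\phi\theta_y$ and $\mathcal M_{\theta_y}=\mathcal M_\theta$, and the assignments $g_{\theta_y}$ are exactly the $x$-variants of $g_\theta$. By the induction hypothesis, $\forall x\,\phi$ is true at $w$ iff $\psi[y/x]\in w$ for all such $y$. By Lemma~\ref{lem:worlds}(4), this holds iff $\forall x\,\psi\in w$.
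\end{proof}

\begin{theorem}[Completeness]\label{th:comp}
Let $\Lambda$ be a set of pure formulas of the relevant language, and consider one of the systems
\[
\text{\rm(a) }\Ha+\Lambda,\qquad
\text{\rm(b) }\Hq\text{, with }\Lambda=\emptyset,\qquad
\text{\rm(c) }\Hp+\Lambda .
\]
Every consistent set $\Gamma$ of formulas of one sort is satisfiable in a model whose frame validates $\Lambda$, and which is named in the language with $\kappa$ new nominals of each sort. Consequently, for $\phi$ of the same sort and any such $\Gamma$, consistent or not,
\[
\Gamma\models_\Lambda\phi\quad\text{iff}\quad\Gamma\vdash\phi .
\]
\end{theorem}

\begin{proof}
Since $r\in\Theta$, \ax{Intro} gives $\Theta=[r]$. So $\Gamma\iota\subseteq[r]$, and $\mathcal M_\iota,g_\iota,[r]\models\Gamma$ by the Truth Lemma. Each sort has at most $\kappa$ worlds, so the new nominals, which do not occur in $\Gamma$, can be interpreted to name them all.

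We check that $\mathcal F$ validates each $\lambda\in\Lambda$; in case (b) there is nothing to check. There are no dummy worlds, in case (a) because there are no parameters, and in case (c) by (W3). Hence every choice of values for the old nominals and variables is given by some instantiation $\theta$. As $\lambda$ is pure, its truth depends on nothing else. Now $\lambda\theta$ is a theorem: replace the nominals to get an instance of the scheme $\lambda$, then replace each free variable using \ax{Gen} and \ax{Q2}. So $\lambda\theta$ belongs to every world of its sort, and the Truth Lemma makes $\lambda$ true there.

Finally, if $\Gamma\nvdash\phi$, apply the first assertion to the consistent set $\Gamma\cup\{\neg\phi\}$ to get $\Gamma\not\models_\Lambda\phi$. The other direction is Proposition~\ref{prop:sound}.
\end{proof}

\begin{remark}[Comparison of the statements]
Case (a) with $\Lambda=\emptyset$ and case (b) are item 1 of the Completeness Theorem of \cite{lms}. Case (a) in general is item 2 for $\Ha$, and case (c) is the corrected item 2 for $\Hq$. The model is named in an enlarged language there too. This cannot be avoided, since the negations of all the old names of one sort form a consistent set in the basic systems.

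Item 2 is displayed in \cite{lms} with entailment over models of the logic, although its heading and proof concern frames. The equivalence also holds over the models in which all theorems are valid: soundness is then trivial, and these models include all those based on frames for $\Lambda$.
\end{remark}

\section{A Boolean sort and an incomplete logic for it}\label{sec:bool}

As in the programming language example of \cite{lms}, suppose that the signature has a sort $\mathit{Bool}$ whose constant nominals are $\tr$ and $\fa$. Let $\Lambda_B$ consist of the single pure axiom $\tr\lra\neg\fa$, called (B1) there. For $x$ of sort $\mathit{Bool}$, consider the following formula of that sort:
\[
\beta:=\forall x\,(@_{\tr}x\vee @_{\fa}x).
\]

\begin{proposition}[Incompleteness]\label{prop:counter}
The set $\{\neg\beta\}$ is consistent in $\Hq+\Lambda_B$, but it is not satisfiable in any model in which $\Lambda_B$ is valid.
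\end{proposition}

\begin{proof}
If $\Lambda_B$ is valid in a model, each world of sort $\mathit{Bool}$ is $w^{\tr}$ or $w^{\fa}$, so $\beta$ holds everywhere.

Now take the frame with $W_{\mathit{Bool}}=\{0,1,2\}$, $w^{\fa}=0$, $w^{\tr}=1$, one world of each other sort, and empty relations. Deleting the world $2$ leaves a closed part $U$ on which $\Lambda_B$ is valid. By Proposition~\ref{prop:sound}, every theorem of $\Hq+\Lambda_B$ is valid on $U$. But $\beta$ is not, because $x$ may take the value $2$. So $\beta$ is not a theorem.
\end{proof}

Thus item 2 of the Completeness Theorem of \cite{lms} fails for $\Hq$, whether it is read over frames or over models. Generalization on nominals also fails in this extension. For a nominal $j$, the formula $@_{\tr}j\vee @_{\fa}j$ is a theorem by Theorem~\ref{th:comp}(a), but it ceases to be one when $j$ is replaced by a variable. The added rule is exactly what is missing.

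\begin{corollary}[The rule is necessary]\label{cor:exact}
For a set $\Lambda$ of pure formulas, the following are equivalent:
\begin{itemize}
\item[1.] in $\Hq+\Lambda$, $\Gamma\models_\Lambda\phi$ implies $\Gamma\vdash\phi$;
\item[2.] $\Hq+\Lambda$ proves every formula valid on all frames for $\Lambda$;
\item[3.] the theorems of $\Hq+\Lambda$ are closed under \ax{Name@x}.
\end{itemize}
\end{corollary}

\begin{proof}
Item 2 is a special case of item 1, and it implies item 3 by Proposition~\ref{prop:sound}. If item 3 holds, then $\Hq+\Lambda$ and $\Hp+\Lambda$ have the same theorems, so item 1 follows from Theorem~\ref{th:comp}(c).
\end{proof}

In particular, the rule is admissible in $\Hq$ itself. It cannot be replaced by axioms valid on all frames, because by Theorem~\ref{th:comp}(b) these are already theorems.

\section{Conclusions and related work}\label{sec:final}

One construction proves the three correct cases of the completeness theorem of \cite{lms} and the repaired fourth case. Beyond routine use of the axioms, it needs one derived modal theorem and the renaming of variables. Agreement and substitution facts appear only in the soundness proof. The axiom \ax{Barcan} and the rule \ax{BroadcastS} are never used for completeness.

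The closest earlier proofs are those of Blackburn, de Rijke and Venema \cite[Section 7.3]{mod} and of Blackburn and ten Cate \cite{pureax} for one sort, and their many-sorted versions in \cite{lms,lms2}. The worlds $[j]$ and the first two items of Lemma~\ref{lem:worlds} come from \cite{mod}, and the theorem derived in its third item is a form of the usual Bridge formula. The textbook route passes through the derived theorems Nom and Sym, an existence lemma for the canonical relation, and a separate lemma on pure instances in named models. None of these is needed here, even without binders. With binders, the same Truth Lemma also replaces the agreement and substitution lemmas.

Several devices are borrowed from first-order logic. Adding all the witness formulas before taking a maximal set is the version of Henkin's method \cite{henkin} found in \cite{shoenfield}. Parameters that are kept apart from bound variables are used in \cite{smullyan}, and reading substitutions as assignments in a term model goes back at least to Rasiowa and Sikorski \cite{rs}. From \cite{from} has formalized a transfinite Lindenbaum construction with witnesses and applied it to hybrid logic, among other systems.

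Dummy worlds are due to Blackburn and Seligman \cite{blsel} and are used in the completeness proof of Blackburn and Tzakova \cite{hyb}. Chen and Ro\c su \cite{cr} show that global completeness fails for the hybrid logic with $\forall$ and nominals but without $@$. Their result is the nearest one we know to Proposition~\ref{prop:counter}: in both, the hypotheses restrict the size of the model in a way that the calculus cannot exploit. Our example concerns local consequence, in the presence of $@$ and of the rules \ax{Name@} and \ax{Paste}. The later systems of \cite{lms2} allow $@_x$ for variables, and their rule Paste0 does the work that \ax{Name@x} does here.

Oltean, Macovei and Leu\c stean \cite{lean} formalized the soundness of $\Hq$ and its extensions in Lean, correcting some side conditions along the way. A natural next step is to add Theorem~\ref{th:comp} and Proposition~\ref{prop:counter} to that development; the proofs given here have not been machine-checked.

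\end{document}
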